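# Undoing collider bias inside a genotyped biobank: population recovery and causal discovery at the sharp sample size $m^{2/3}$

Claude

*Autonomous unpublished manuscript*

## 1 Notation and background

This section gives the background for the following result. A biobank recruits $n$ subjects with a probability that is an unknown function of their phenotypes. It genotypes them at $m$ weak variants, all of which may be pleiotropic. We work in a nonparametric liability model with feedback and hidden confounding.

If $n/m^{2/3}\to\infty$, the biobank recovers the population distribution over the observed range, up to finitely many parameters that allele frequencies supply (Theorem 2.1). Causal discovery then needs no outside data (Theorems 3.1 and 3.2). If $n/m^{2/3}\to0$, selection can be undetectable and can reverse a causal direction (Theorem 4.1).

**General notation.** We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_l$. For a square matrix $M$, the matrix $M^\circ$ is $M$ with its diagonal set to zero. TV stands for total variation.

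**Graphs.** The traits $1,\dots,p$ are the nodes of a directed graph, which may have cycles. The *family* of $k$ is $Fa(k)=\{k\}\cup Pa(k)$. The set $An(k)$ consists of $k$ and its ancestors. A set is *ancestral* if it contains the parents of all its members.

**Causal models.** Let $G\in\mathbb R^m$ be the genotype, with population mean $\mu$, and let $T\in\mathbb R^p$ be the traits. Each trait is a function of its parents and of an unobserved *liability* $L_k$, and is increasing in $L_k$. Solving for the liabilities gives

$$F_k(T_{Fa(k)})=L_k\quad(k=1,\dots,p),\qquad L=\Gamma(G-\mu)+\epsilon. \tag{1}$$

The columns $\gamma_j$ of $\Gamma$ are the direct effects of the variants. The environment $\epsilon$ is independent of $G$, and dependence among its coordinates represents hidden confounding. The graph, $F$, $\Gamma$ and the law of $\epsilon$ are all unknown.

**Collider bias.** The cGAUGE method of Amar et al. [1] seeks causal relations among traits in the presence of weak instruments, pleiotropy, cycles and confounding. One of its two basic assumptions is that the sample is free of collider bias. Volunteer biobanks violate this assumption [2, 3, 4].

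Existing remedies use representative phenotype data [3], genotyped relatives [5], a complete instrument with a known population law [6], or restrictions on the functional model or outcome distributions [7, 8]. The closest idea to ours is due to Evans and Didelez [9], who showed that a known marginal independence can generically undo selection in discrete models. We use the independence of unlinked variants in this role.

Conditioning on a trait correlates its variants, which is the Bulmer effect [10]. Adapting a term from [1], we call these correlations *emerging associations*. Our formula for them is a version of Tweedie's formula [11].

**Instrumental variable analysis.** Matzkin [12] and Berry and Haile [13] identify systems such as (1) when each equation has its own continuous instrument. Our identity (2) adapts their device of comparing derivatives of a log density. Saengkyongam et al. [14] allow an unknown $\Gamma$ and identify $F$ up to an affine map. These results concern continuous instruments and unselected samples. Recent Mendelian randomization without instrument selection [15] relies on linearity and on independent direct effects.

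**Weak variants.** Heritability can be estimated once $n\gg m^{1/2}$ [16], whereas a single effect of size $m^{-1/2}$ requires $n\gtrsim m$. The statistics we use between these scales are of the type studied by Kong and Valiant [17]. To our knowledge, neither the nonparametric recovery below nor a sample size threshold for correcting selection was previously known.

## 2 Recovering the population from a selected biobank

### 2.1 Input data

A member of the population participates with probability $w(T)$. We observe $(G,T)$ for $n$ independent participants. We fix a box of phenotype values that the biobank covers and rescale it to $\mathcal Q=[0,1]^p$. The targets are $F$ on $\mathcal Q$ and the *population* density $f_{\mathcal Q}$ of $T$ given $T\in\mathcal Q$. The latter determines $w$ on $\mathcal Q$ up to a constant factor.

An optional input is a *panel*: the mean genotype $\hat\mu$ of at least $m^{1/3}$ further subjects drawn at random from the population. Their phenotypes are not needed.

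### 2.2 Assumptions

Fix $p$ and a constant $K\ge1$, and let $b$ be a known bound on the effect of a single variant.

- **(A1) Variants.** In the population the $G_j$ are independent, with $|G_j|\le2$ and variances $\sigma_j^2\ge1/K$. Also, $K^{-1}I\preceq\Gamma\Gamma^\top\preceq KI$ and $\max_j|\gamma_j|\le b$.
- **(A2) Environment.** We have $\mathbb E|\epsilon|\le K$, and $\epsilon$ has a $C^3$ density $q$ whose derivatives of orders $0$ to $3$ are bounded by $K$.
- **(A3) Mechanisms.** $F$ is a $C^2$ diffeomorphism of $\mathbb R^p$ with $\partial_kF_k>0$. On $\mathcal Q$, the norms of $F$, $DF$, $(DF)^{-1}$ and $D^2F$ are at most $K$.
- **(A4) Participation.** The function $w:\mathbb R^p\to[0,1]$ is measurable, and the density of $T$ among participants is at least $1/K$ on $\mathcal Q$.

Every variant may act directly on every trait, with correlated effects. The function $w$ may be discontinuous and may vanish outside $\mathcal Q$. The participation rate may be arbitrarily small.

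The substantive restrictions are that (1) participation depends on the measured traits, (2) these are continuous and measured without error, (3) genes and confounders add within each liability, and (4) the variants are independent. The last restriction excludes stratification and assortative mating.

All limits refer to an arbitrary sequence of models with $p$ and $K$ fixed and $b\to0$, so they are uniform over the model class. Since $mb^2\ge1/K$, we have $m\to\infty$. It suffices to prove each claim along some subsequence of every subsequence. We use $C$ for constants that do not vary along that subsequence.

Let $U$ be the $m\times p$ matrix with rows $u_j^\top=\sigma_j^2\gamma_j^\top$, so that $K^{-3}I\preceq U^\top U\preceq16KI$. Section 2 makes no use of the graph. In its lemmas and proofs we therefore multiply $F,L,\Gamma,\epsilon$ by $(U^\top U)^{-1/2}$. After this normalization $U^\top U=I$ and $\|DF\|\le K^3$ on $\mathcal Q$, and the other bounds hold up to constants.

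### 2.3 EmRec: an overview

The law of $G$ given $T$ is the same in the biobank as in the population. To see why this is useful, take a single nearly Gaussian trait $T=L$ with population variance $v$. The regression slope of $G_j$ on $T$ is $a_j\approx u_j/v$, and

$$\operatorname{Cov}(G_j,G_k\mid T)\approx-v\,a_ja_k\qquad(j\ne k).$$

Thus $v$ is determined by quantities that selection does not change. EmRec (reconstruction from emerging associations) extends this observation to the whole model. Put

$$\delta=b+n^{-1/2}+mn^{-3/2},\qquad \eta=1/\lfloor\delta^{-1/(5p+3)}\rfloor,\qquad N=\lfloor n\eta^{2p}/(8K)\rfloor .$$

For a function $h$ on the grid $\{0,\eta,\dots,1\}^p$, write $\nabla_lh(t)=(h(t+\eta e_l)-h(t))/\eta$. The steps are as follows.

1. **Cells**: the cell of a grid point $t$ consists of the points of $\mathcal Q$ within sup-distance $\eta^2$ of $t$. Split the first $4N$ participants in each cell into four groups of size $N$.
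2. **Marginal associations**: let $x_t$ be the mean genotype of group 1 in cell $t$ minus that in cell $0$. Define $y_t$ in the same way from group 2, and set $\hat\alpha(t,t')=x_t\cdot y_{t'}$.
3. **Emerging associations**: pair groups 3 and 4 of cell $t$, and let $\hat\Sigma_t$ be the average of $\frac12[(G-G')(G-G')^\top]^\circ$ over the pairs. Set $\hat\beta(t;t',t'')=-x_{t'}^\top\hat\Sigma_ty_{t''}$.
4. **Coordinates**: choose grid points $t_1,\dots,t_p$ that maximize the determinant of the symmetric part of $(\hat\alpha(t_i,t_j))_{ij}$. Let $\hat R$ be the square root of that symmetric matrix, and set
$$\hat S(t)=\hat R^{-1}(\hat\alpha(t_i,t))_i,\qquad \hat H(t)=\hat R^{-1}(\hat\beta(t;t_i,t_j))_{ij}\hat R^{-1}.$$
5. **Mechanisms**: let $\hat F$ minimize $\max_{t,l}|\hat H(t)\nabla_l\Phi(t)-\nabla_l\hat S(t)|$ over grid functions $\Phi$ with $\Phi(0)=0$ and $|\nabla_l\Phi|\le K^3$. This is a convex program. Let $\hat J$ have columns $\nabla_l\hat F$.
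6. **Population**: let $\hat v(t)=\sum_r\hat S(t^r)\cdot(\hat F(t^{r+1})-\hat F(t^r))$ along a monotone grid path from $0$ to $t$. Extend $\hat F,\hat J,\hat v$ to $\mathcal Q$ by their values at the lowest corner of each grid cube. For $\theta\in\mathbb R^p$, define a density on $\mathcal Q$ by
$$\hat f_\theta\propto\exp(-\hat v-\theta\cdot\hat F)\,|\det\hat J|.$$

If a panel is available, put $\hat\theta=\hat R^{-1}(x_{t_i}\cdot(\bar g-\hat\mu))_i$, where $\bar g$ is the mean genotype of group 2 in cell $0$. If any step is undefined, the output is arbitrary.

### 2.4 Analysis of emerging associations

Let $\rho$ be the population density of $L$ and put $V=-\log\rho$. Define $S(t)=\nabla V(F(t))$ and $H(t)=D^2V(F(t))$. The chain rule gives

$$DS(t)=H(t)\,DF(t). \tag{2}$$

We first show that this equation determines $DF$ in the limit, with no shape assumption on the environment.

**Lemma 2.1.** Along a subsequence, $\rho\ge1/C$ on $F(\mathcal Q)$, and $S$ and $H$ are bounded and Lipschitz on $\mathcal Q$ with constant $C$. They converge uniformly to limits $S_*$ and $H_*$. The set $\mathcal Z=\{t\in\mathcal Q:\det H_*(t)=0\}$ is compact and null, and $S_*(\mathcal Q)$ lies in no hyperplane.

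*Proof.* Pass to a subsequence along which $\epsilon$ converges in law to $\epsilon_*$, the matrix $\operatorname{Cov}(\Gamma G)$ converges to $\Omega\succ0$, and $F$ converges in $C^1(\mathcal Q)$ to $F_*$. By the Lindeberg central limit theorem, $L$ converges in law to the independent sum $\epsilon_*+\mathcal N(0,\Omega)$. This sum has a positive real-analytic density $e^{-V_*}$ that vanishes at infinity.

The densities $\rho$ have uniformly bounded derivatives up to order 3. By the Arzelà–Ascoli theorem, they converge to $e^{-V_*}$ in $C^2$ on compact sets. This gives the bounds and the uniform convergence.

Since $V_*\to\infty$, the function $V_*(\ell)-s\cdot\ell$ has a local minimum for every small $s$. The image of $\nabla V_*$ therefore has positive measure. By Sard's theorem, the analytic function $\det D^2V_*$ is not identically zero, so its zero set is null. Because $DF_*$ is everywhere invertible, $\mathcal Z$ is null as well. Finally, $DS_*=H_*DF_*$ is invertible off $\mathcal Z$, so $S_*(\mathcal Q)$ has interior points. □

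**Lemma 2.2.** Along this subsequence, for $t\in\mathcal Q$, the law of $G$ given $T=t$ has density at most $C$ with respect to the population law of $G$. Moreover,

$$|\mathbb E[G\mid T=t]-\mu-US(t)|\le Cb,\qquad \|\operatorname{Cov}(G\mid T=t)^\circ+UH(t)U^\top\|_F\le Cb .$$

*Proof.* Put $\ell=F(t)$ and $\tilde G=G-\mu$. By Bayes' rule the density is $q(\ell-\Gamma\tilde G)/\rho(\ell)$, which is at most $C$.

Let $\rho_j$ and $\rho_{jk}$ be the densities of $L$ with variant $j$, or variants $j$ and $k$, omitted. Their third derivatives are bounded, so their derivatives of order at most 2 are within $Cb$ of those of $\rho$. Taylor's formula gives

$$\rho(\ell)\,\mathbb E[\tilde G_j\mid T=t]=\mathbb E[\tilde G_j\rho_j(\ell-\gamma_j\tilde G_j)]=-u_j\cdot\nabla\rho(\ell)+O(b|\gamma_j|).$$

For $j\ne k$, put $a=\gamma_j\tilde G_j$ and $a'=\gamma_k\tilde G_k$. The two variants are independent and centered, so

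$$\begin{aligned}\rho(\ell)\,\mathbb E[\tilde G_j\tilde G_k\mid T=t]&=\mathbb E\big[\tilde G_j\tilde G_k\{\rho_{jk}(\ell-a-a')-\rho_{jk}(\ell-a)-\rho_{jk}(\ell-a')+\rho_{jk}(\ell)\}\big]\\&=u_j^\top D^2\rho(\ell)u_k+O(b|\gamma_j||\gamma_k|).\end{aligned}$$

Now use $\nabla V=-\nabla\rho/\rho$ and $D^2V=\nabla\rho\nabla\rho^\top/\rho^2-D^2\rho/\rho$, and sum the squared errors using $\sum_j|\gamma_j|^2\le C$. The diagonal of $UHU^\top$ contributes at most $C(\sum_j|\gamma_j|^4)^{1/2}\le Cb$. □

### 2.5 Analysis of the cell statistics

A typical emerging association has size $1/m$ and cannot be detected on its own. The next lemma shows when they can be detected together. Write $\tilde S(t)=S(t)-S(0)$.

**Lemma 2.3.** If $\delta\to0$, then uniformly over grid points,

$$\hat\alpha(t,t')=\tilde S(t)\cdot\tilde S(t')+O_P(\eta^2),\qquad\hat\beta(t;t',t'')=\tilde S(t')^\top H(t)\tilde S(t'')+O_P(\eta^2).$$

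*Proof.* Note that $\delta\le\eta^{5p+3}$. Each cell has expected size at least $8N$. By Chernoff's bound, all cells have at least $4N$ members with probability tending to one. We condition on the cell memberships.

The genotypes in cell $t$ are then independent draws from a mixture of the laws in Lemma 2.2. Only the mixing weights depend on $w$. The component means differ by $O(\eta^2)$, so their covariance matrix has trace $O(\eta^4)$. The mixture therefore has mean $\mu+US(t)+O(\eta^2)$. Its off-diagonal covariance $\Sigma_t$ is within $O(\eta^2)$ of $-UH(t)U^\top$ in Frobenius norm. Since $U^\top U=I$ and the groups are independent, both statistics have the stated expectations up to $O(\eta^2)$.

The mixture has bounded density with respect to a product law. Hence $\mathbb E(a\cdot(G-\mu))^4\le C|a|^4$ for every fixed $a$. In particular, $x=x_{t'}$ and $y=y_{t''}$ have bounded means and covariances at most $CI/N$. For a fixed matrix $M$ with $\|M\|\le C$, it follows that

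$$\operatorname{Var}(x^\top My)\le C(N^{-1}+mN^{-2}).$$

This covers $M=I$ and $M=\Sigma_t$.

It remains to treat $\Delta=\hat\Sigma_t-\Sigma_t$, which is an average of $N$ centered copies of $\Xi=\frac12[(G-G')(G-G')^\top]^\circ$. For unit vectors $a,a'$, the fourth moment bound and $|G_j|\le2$ give

$$\mathbb E(a^\top\Xi a')^2\le C,\qquad\mathbb E|\Xi a|^2\le Cm,\qquad\|\Xi\|_F^2\le Cm^2 .$$

We have $\mathbb Exx^\top\preceq(\mathbb Ex)(\mathbb Ex)^\top+CI/N$, and likewise for $y$. By independence,

$$\mathbb E(x^\top\Delta y)^2=\mathbb E\operatorname{tr}\big(\Delta\,\mathbb E[yy^\top]\,\Delta\,\mathbb E[xx^\top]\big)\le C\Big(\frac1N+\frac m{N^2}+\frac{m^2}{N^3}\Big). \tag{3}$$

The middle term is the geometric mean of the other two. Every statistic thus has standard deviation at most $C\delta\eta^{-3p}$. There are at most $C\eta^{-3p}$ statistics, so the largest deviation is $O_P(\delta\eta^{-9p/2})=o_P(\eta^2)$. □

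### 2.6 Analysis of the reconstruction

**Theorem 2.1. (EmRec)** Assume (A1)–(A4), $b\to0$ and $n/m^{2/3}\to\infty$. There are random vectors $\theta$ and random matrices $B$, with singular values in $[(16K)^{-1/2},K^{3/2}]$, such that

$$\sup_{\mathcal Q}|\hat F-B(F-F(0))|+\int_{\mathcal Q}\|\hat J-B\,DF\|+\int_{\mathcal Q}|\hat f_\theta-f_{\mathcal Q}|\longrightarrow0$$

in probability. With a panel, the same holds with $\hat\theta$ in place of $\theta$. If $\|H^{-1}\|$ is uniformly bounded on $\mathcal Q$, the errors are $O_P(\eta)$.

*Proof.* The hypotheses give $\delta\to0$. Let $P$ have columns $\tilde S(t_1),\dots,\tilde S(t_p)$. By Lemma 2.1, some choice of grid points has $|\det P|\ge1/C$. By Lemma 2.3, so does the choice in Step 4, with probability tending to one. The matrix $O=(P^\top P)^{-1/2}P^\top$ is orthogonal, and uniformly on the grid,

$$\hat S=O\tilde S+O_P(\eta^2),\qquad\hat H=OHO^\top+O_P(\eta^2).$$

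Put $\bar F=O(F-F(0))$. In the original coordinates this is $B(F-F(0))$ with $B=O(U^\top U)^{-1/2}$.

By (2) and the Lipschitz bound on $H$, we have $\nabla_lS=H\nabla_lF+O(\eta)$. Thus $\bar F$ is feasible in Step 5 and has objective value $O_P(\eta)$. The difference $E=\hat F-\bar F$ therefore satisfies

$$|\nabla_lE|\le2K^3,\qquad\max_{t,l}|H(t)O^\top\nabla_lE(t)|=O_P(\eta). \tag{4}$$

Outside any fixed neighborhood of $\mathcal Z$, the norm $\|H^{-1}\|$ is eventually bounded, so $\nabla_lE=O_P(\eta)$ there. Since $\mathcal Z$ is compact and null, the neighborhood can be chosen to contain an arbitrarily small limiting fraction of the grid. Hence the grid average of $|\nabla_lE|$ tends to zero in probability. As $D^2F$ is bounded, this proves the claim for $\hat J$.

The multilinear interpolants of $E$ are uniformly Lipschitz and vanish at $0$. Their gradients tend to zero in $L^1$, so by Arzelà–Ascoli they tend to zero uniformly. This proves the claim for $\hat F$.

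Set $\theta=OS(0)$ and $v=V\circ F-V(F(0))-\theta\cdot\bar F$. Then $\partial_lv=O\tilde S\cdot\partial_l\bar F$, and the change of variables formula gives

$$f_{\mathcal Q}\propto\exp(-v-\theta\cdot\bar F)\,|\det D\bar F| .$$

The right side is bounded above and below. In the sum defining $\hat v$, replacing $\hat S$ by $O\tilde S$ costs $O_P(\eta^2)$. Then replacing $\hat F$ by $\bar F$ costs at most $C\sup|E|$, by summation by parts. The remaining Riemann sum equals $v+O(\eta)$. So $\hat v-v\to0$ uniformly. Since $\hat J$ is bounded, the claim for $\hat f_\theta$ follows.

With a panel, $x_t\cdot(\bar g-\hat\mu)$ has expectation $\tilde S(t)\cdot S(0)+O(\eta^2)$. The panel adds at most

$$C(m^{-1/3}+m^{2/3}/N)\le C\delta^{2/3}\eta^{-2p}$$

to the variance bound of Lemma 2.3, where we used $mb^2\ge1/K$. Summed over the grid, this is $O(\eta^2)$. Hence $\hat\theta=\theta+O_P(\eta)$.

If $\|H^{-1}\|$ is bounded, (4) gives $\nabla_lE=O_P(\eta)$ everywhere. Each error above is then $O_P(\eta)$. □

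In general, $\theta$ cannot be learned from the biobank alone. Suppose, for example, that $\epsilon$ is Gaussian and $w$ vanishes outside $\mathcal Q$. Tilt the population by $e^{\vartheta\cdot L}$, and replace $w$ by a multiple of $we^{-\vartheta\cdot F}$. The variants and the environment remain independent, $F$ is unchanged, and the participants have exactly the same law.

We have not optimized the exponent in $\eta$, and the grid is exponential in $p$. The theorem concerns the dependence on $n$ and $m$ for a fixed set of traits.

## 3 Causal discovery under collider bias

Theorem 2.1 recovers the mechanisms up to an affine map without a panel. We now extract the causal conclusions that survive this map. Similar arguments about the support of a Jacobian are used in nonlinear independent component analysis [18]. In this section $F$ has its original coordinates.

### 3.1 Analysis of the graph

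**Definition 3.1.** For a set of traits $\boldsymbol A$, let $W_{\boldsymbol A}=\sum_{l\notin\boldsymbol A}\int_{\mathcal Q}\partial_lF\,\partial_lF^\top$ and $d(\boldsymbol A)=\dim\ker W_{\boldsymbol A}$. Define $\hat W_{\boldsymbol A}$ in the same way from the columns of $\hat J$. For a fixed $\tau>0$, let $\hat d(\boldsymbol A)$ be the number of eigenvalues of $\hat W_{\boldsymbol A}$ that are at most $\tau$.

**Definition 3.2.** For $\kappa>0$, a model is *$\kappa$-irreducible* if, for every $l$, the Gram matrix in $L^2(\mathcal Q)$ of the functions $\{\partial_lF_k:l\in Fa(k)\}$ is at least $\kappa I$.

Linear models with an edge are not irreducible, but the condition is generic among nonlinear mechanisms. Indeed, add $c\sum_{l\in Fa(k)}\sin(kt_l)$ to each $F_k$ on $\mathcal Q$. Every Gram determinant becomes a polynomial in $c$ with a positive leading coefficient, so it vanishes for only finitely many $c$.

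**Lemma 3.1.** The kernel of $W_{\boldsymbol A}$ contains $\operatorname{span}\{e_k:Fa(k)\subseteq\boldsymbol A\}$. In a $\kappa$-irreducible model the two spaces are equal, and the nonzero eigenvalues of $W_{\boldsymbol A}$ are at least $\kappa$.

*Proof.* We have $c^\top W_{\boldsymbol A}c=\sum_{l\notin\boldsymbol A}\int(\sum_kc_k\partial_lF_k)^2$. This involves only those $c_k$ with $Fa(k)\not\subseteq\boldsymbol A$. Under irreducibility, it is at least $\kappa$ times the sum of their squares. □

We *report that $X$ causes $Y$* if $\hat d(\boldsymbol A)<|\boldsymbol A|$ for every $\boldsymbol A$ that contains $Y$ but not $X$.

**Theorem 3.1. (EmGraph)** Under the hypotheses of Theorem 2.1, the following hold with probability tending to one.

1. Every reported relation corresponds to a directed path. This requires neither faithfulness nor irreducibility.
2. If the model is $\kappa$-irreducible and $\tau\le\kappa/(32K)$, all ancestral relations are reported. Moreover, $\hat d$ determines the parents of every trait that is not on a cycle. In particular, an acyclic graph is recovered exactly.

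*Proof.* By Theorem 2.1, $\hat W_{\boldsymbol A}=BW_{\boldsymbol A}B^\top+o_P(1)$. Hence $\hat d\ge d$ with probability tending to one. If $X\notin An(Y)$, the set $\boldsymbol A=An(Y)$ has $d(\boldsymbol A)\ge|\boldsymbol A|$ by Lemma 3.1, and the pair is not reported.

In case 2, the nonzero eigenvalues of $BW_{\boldsymbol A}B^\top$ are at least $2\tau$. With probability tending to one, therefore,

$$\hat d(\boldsymbol A)=\#\{k:Fa(k)\subseteq\boldsymbol A\}\quad\text{for all }\boldsymbol A.$$

This count reaches $|\boldsymbol A|$ exactly when $\boldsymbol A$ is ancestral, so every ancestral relation is reported.

Möbius inversion of $\hat d$ gives the multiset of families. If $k\in Fa(j)\subseteq An(k)$ and $j\ne k$, then $k$ is on a cycle. For any other $k$, the family $Fa(k)$ is thus the only one that contains $k$ and lies in $An(k)$. □

### 3.2 Analysis of causal effects

An intervention on $X$ removes the equation of $X$ and leaves the other liabilities fixed. A small intervention therefore moves a subject with phenotype $t$ in the direction $DF(t)^{-1}e_X$. The total effect of $X$ on $Y$ for this subject is

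$$\operatorname{eff}_{XY}(t)=\frac{(DF(t)^{-1}e_X)_Y}{(DF(t)^{-1}e_X)_X}.$$

If $X$ is not on a cycle, block triangularity shows that the denominator is $1/\partial_XF_X(t)\ge1/K$.

**Theorem 3.2. (EmEffect)** In case 2 of Theorem 3.1, suppose that $X$ is not on a cycle. If no other family contains $Fa(X)$, then every $\operatorname{eff}_{XY}$ can be estimated consistently, in measure on $\mathcal Q$, from the biobank alone. Otherwise, another irreducible model has the same graph and the same data distribution but different effects of $X$.

*Proof.* In the first case, Lemma 3.1 shows that the kernels of the matrices $W_{\boldsymbol A}$ with $Fa(X)\not\subseteq\boldsymbol A$ together span $e_X^\perp$. The kernels of the corresponding matrices $BW_{\boldsymbol A}B^\top$ thus span $(Be_X)^\perp$. The sum of the orthogonal projections onto these kernels has null space $\mathbb RBe_X$. Its spectral gap is bounded below, because $B$ ranges over a compact set of invertible matrices.

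Form the same sum from the spectral projections of the $\hat W_{\boldsymbol A}$ onto $[0,\tau]$, and let $\hat\nu$ be its lowest unit eigenvector. Then $\hat\nu=\pm Be_X/|Be_X|+o_P(1)$. Since $(B\,DF)^{-1}Be_X=(DF)^{-1}e_X$, Theorem 2.1 shows that $(\hat J^{-1}\hat\nu)_Y/(\hat J^{-1}\hat\nu)_X$ is consistent in measure.

Now suppose that $Fa(X)\subseteq Fa(k)$ with $k\ne X$. Then $k$ is a child of $X$, and so it is not an ancestor of $X$. Replace $F_k$ by $F_k+cF_X$ and $L_k$ by $L_k+cL_X$, where $c\ne0$. The data, the graph and $\partial_kF_k$ do not change. Each list of functions in Definition 3.2 undergoes an invertible linear map. The new model is therefore irreducible and satisfies the assumptions with other constants.

The direction $(DF)^{-1}e_X$ changes by $-c(DF)^{-1}e_k$. This vector is nonzero and its $X$ coordinate is zero, so the effects differ. □

The condition says that each child of $X$ lacks at least one parent of $X$. It can be checked from the recovered families.

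## 4 The sample size threshold

### 4.1 Problem definition

The last term of (3) requires $n\gg m^{2/3}$. We show that no method avoids this requirement, even with two traits, binary variants and known allele frequencies.

The difficulty is that the genetic signal is already visible when $n\gg m^{1/2}$. We therefore cannot compare two models to a common null in which genotypes and traits are independent. Instead, we split off the part of the data that carries the marginal associations. We then apply the second moment method for spiked matrices [19] conditionally on that part.

### 4.2 Gaussian variants

**Lemma 4.1.** Let $U$ be uniform among $m\times p$ matrices with orthonormal columns. Let $s$ be a fixed $n\times p$ matrix with $\|s\|_F^2\le Cn$. Let $\xi$ be an $n\times p$ matrix, independent of $U$, with independent centered rows of norm at most 1. Given $(U,\xi)$, let the $n\times m$ matrix $\mathbf G$ have independent rows with laws

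$$\mathcal N\big(U(s_i+\xi_i),\,I-\tfrac12UU^\top\big).$$

If $p\le n=o(m^{2/3})$, the law of $\mathbf G$ is within $o(1)$ in TV of a law that depends only on $s$. The error is uniform in $s$ and in the law of $\xi$.

*Proof.* Split an orthogonal $n\times n$ matrix into its first $p$ rows $Q_1$ and its remaining rows $Q_2$, chosen so that $Q_2s=0$. Put $\mathbf G_1=Q_1\mathbf G$, $\mathbf G_2=Q_2\mathbf G$ and $M=\mathbf G_1U$. Then $M$ equals $Q_1(s+\xi)$ plus independent $\mathcal N(0,\frac12)$ entries. The pair $(\xi,M)$ is independent of $U$, and $\mathbb E\|M-Q_1s\|_F^2\le C$.

*The law of $\mathbf G_1$.* This law is invariant under right rotations, so it is obtained from the law of $\mathbf G_1\mathbf G_1^\top$ by a fixed randomization. We have

$$\mathbf G_1\mathbf G_1^\top=MM^\top+\mathcal W,$$

where $\mathcal W$ is an independent $p\times p$ Wishart matrix with $m-p$ degrees of freedom. For fixed $p$, the matrix $(\mathcal W-\mathbb E\mathcal W)/\sqrt m$ converges in TV to a nondegenerate Gaussian symmetric matrix [20]. Shifting $\mathcal W$ by $o(\sqrt m)$ thus changes its law by $o(1)$. Since $MM^\top=Q_1ss^\top Q_1^\top+O_P(\sqrt n)$, the law of $\mathbf G_1$ depends only on $s$, up to $o(1)$.

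It remains to show that, given $(M,\mathbf G_1)$, the matrix $\mathbf G_2$ is asymptotically standard Gaussian in TV.

*The posterior.* Given $(M,\mathbf G_1)$, the matrices $\xi$ and $U$ are independent, and $\xi$ has its law given $M$. Let $g$ be the marginal density of $M$. The density of $M$ given $\xi$ is at most 1, so the posterior of $\xi$ has density at most $1/g(M)$ with respect to its prior. For $a,r>0$,

$$\mathbb P(g(M)\le a)\le Cr^{-2}+Car^{p^2}.$$

Hence $1/g(M)=O_P(1)$.

Write $U=U_0+U_1$, where $U_0=\mathbf G_1^\top(\mathbf G_1\mathbf G_1^\top)^{-1}M$ is the projection onto the row space of $\mathbf G_1$. Then $\|U_0\|^2=O_P(n/m)$. By symmetry, $U_1$ is conditionally rotation invariant in the orthogonal complement, which has dimension $m-p$.

Take an independent posterior copy $(U',\xi')$, and put $R=U^\top U'=U_0^\top U_0+U_1^\top U_1'$. Each entry of $U_1^\top U_1'$ exceeds $x$ in absolute value with conditional probability at most $2e^{-(m-p)x^2/2}$. For every fixed $C$, it follows that

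$$\mathbb E\big[e^{Cn\|R\|^2}\mid M,\mathbf G_1\big]\le e^{O_P(n^3/m^2)}\big(1+O(n/m)\big)=1+o_P(1). \tag{5}$$

*The second moment.* Let $\lambda_y$ be the density of $\mathcal N(y,\frac12)$ relative to $\mathcal N(0,1)$. For standard normals $a,a'$ with correlation $r$, Gaussian integration gives

$$\mathbb E\lambda_y(a)\lambda_{y'}(a')=(1-r^2/4)^{-1/2}\exp\frac{ryy'-r^2(y^2+y'^2)/4}{1-r^2/4}.$$

Let $\Psi$ be the inner product, under the standard Gaussian law, of the likelihood ratios of $\mathbf G_2$ for $(U,\xi)$ and $(U',\xi')$. Apply the formula to each row and each singular value of $R$, and drop the negative term. With $\tilde R=R(I-R^\top R/4)^{-1}$, we obtain

$$\Psi\le\bar\Psi:=\exp\big(Cn\|R\|^2+\langle\xi,\,Q_2^\top Q_2\xi'\tilde R^\top\rangle\big).$$

Let $\mathbb E^*$ draw $U,U'$ from their posterior and $\xi,\xi'$ from their prior. Jensen's inequality gives $\mathbb E^*\bar\Psi\ge1$. The matrix paired with $\xi$ has squared Frobenius norm at most $2n\|R\|^2$. Hoeffding's lemma and (5) therefore give $\mathbb E^*\bar\Psi^2\le1+o_P(1)$. It follows that $\mathbb E^*(\bar\Psi-1)^2=o_P(1)$.

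The conditional $\chi^2$ divergence of $\mathbf G_2$ from the standard Gaussian law is then

$$\mathbb E[\Psi\mid M,\mathbf G_1]-1\le g(M)^{-2}\,\mathbb E^*|\bar\Psi-1|=o_P(1).$$

So the conditional TV distance tends to zero in probability, and hence in mean. □

### 4.3 Selection that reverses a causal direction

**Theorem 4.1. (Threshold)** Let $p=2$ and let the variants be uniform on $\{-1,1\}$. There are constants $K,\kappa$, a distribution on $\Gamma$, and two fixed choices of mechanisms, environment and participation function with the following properties.

1. The first model has graph $X\to Y$ and no selection. The second has graph $Y\to X$ and $1/K\le w\le1$.
2. Both are $\kappa$-irreducible. With probability tending to one, they satisfy (A1)–(A4) with $b=m^{-1/3}$, and their densities $f_{\mathcal Q}$ are at least $1/K$ apart in $L^1$.
3. If $n/m^{2/3}\to0$, the TV distance between the two laws of the biobank tends to zero.

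Consequently, below the threshold no procedure is uniformly consistent for detecting selection, estimating $f_{\mathcal Q}$, or finding the causal direction.

*Proof.* We construct the models, compare them for Gaussian variants, and then round the variants.

*Construction.* Let $\zeta_1=0$ and let $\zeta_2=\pm(\frac12,\frac12)$ with equal probabilities. Write $e^{-V_a}$ for the density of $\zeta_a+\mathcal N(0,2I)$. With $z=(\ell_1+\ell_2)/4$, and up to additive constants,

$$V_1(\ell)=|\ell|^2/4,\qquad V_2(\ell)=|\ell|^2/4-\log\cosh z .$$

The Hessian of $V_2$ has diagonal entries $\frac12-\psi$ and off-diagonal entries $-\psi$, where $\psi=1/(16\cosh^2z)$. Its eigenvalues lie in $[\frac38,\frac12]$. Define $h(x,y)$ by $\partial_1V_2(h(x,y),y)=x/2$, and set

$$F^{(2)}(x,y)=(h(x,y),y),\qquad F^{(1)}=2\nabla V_2\circ F^{(2)} .$$

Both maps are analytic diffeomorphisms. The first coordinate of $F^{(1)}$ is $x$, so the graphs are as stated. Positive definiteness of $D^2V_2$ gives $\partial_xh>0$ and $\partial_yF^{(1)}_2>0$. Also,

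$$\partial_yh=-\partial_xF^{(1)}_2=\frac{\psi}{\frac12-\psi}$$

is nonconstant on $\mathcal Q$, so both models are irreducible. By construction they have the same score,

$$\nabla V_1\circ F^{(1)}=\nabla V_2\circ F^{(2)}=:S. \tag{6}$$

Let $f_a=e^{-V_a\circ F^{(a)}}|\det DF^{(a)}|$. At $\ell=F^{(2)}(t)$, direct substitution gives

$$f_1/f_2\ \propto\ \det D^2V_2(\ell)\,\exp\big(z\tanh z-\log\cosh z-\tfrac18\tanh^2z\big).$$

This ratio is bounded above and below. It is analytic, and its value at $z=0$ differs from its limit at infinity, so it is nonconstant on $\mathcal Q$. Take $w=1$ in model 1 and $w\propto f_1/f_2$ in model 2.

Finally, take $U$ as in Lemma 4.1, with rows $u_j^\top$, and set $\Gamma=U^\top/\sqrt2$ and $\epsilon=\zeta_a+\mathcal N(0,\frac32I)$. Then $\Gamma\Gamma^\top=I/2$, and $\max_j|\gamma_j|\le m^{-1/3}$ with probability tending to one. As in Lemma 2.1, the population densities converge to $f_a$ uniformly on $\mathcal Q$. This proves claims 1 and 2.

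*Gaussian variants.* Consider an auxiliary experiment with the same mechanisms and participation functions, but with

$$G^*\sim\mathcal N(0,I_m),\qquad L=U^\top G^*+\zeta_a+\mathcal N(0,I).$$

In both models the participants' traits have density $f_1$, independently of $U$. Given $(U,L,\zeta_a)$, the law of $G^*$ is $\mathcal N(U(L-\zeta_a)/2,\,I-\frac12UU^\top)$. Moreover, $\mathbb E[(L-\zeta_a)/2\mid L]=\nabla V_a(L)$.

Condition on the traits of all participants. By (6), both genotype matrices have the form in Lemma 4.1 with the *same* rows $s_i=S(T_i)$. The remaining term is $\xi_i=(\mathbb E[\zeta_a\mid L_i]-\zeta_{a,i})/2$, which is centered and has norm at most 1. We may increase $n$ so that $n\to\infty$, and then $\|s\|_F^2\le Cn$ with probability tending to one. The two auxiliary biobanks are therefore $o(1)$ apart in TV.

*Rounding.* Let $G_j$ be $\operatorname{sign}(G_j^*)$ multiplied by an independent random sign of mean $\sqrt\pi/2$. This randomization does not use $U$ and cannot increase TV.

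In the population, given $G_j$, the first three moments of $G_j^*$ are $G_j/\sqrt2$, $1$ and $\sqrt2\,G_j$. Given $G$, the residuals $G_j^*-G_j/\sqrt2$ are thus independent, with first three moments $0,\frac12,0$ and bounded fourth moments.

Replace these residuals in $L$, one at a time, by $\mathcal N(0,\frac12)$ variables. For any measurable $|\chi|\le1$, the function $x\mapsto\mathbb E\chi(x+\mathcal N(0,I))$ has fourth derivatives bounded by $C$. By Taylor's formula, the replacement changes the law of $(G,L)$ by at most $C\sum_j|u_j|^4$ in TV. The result is exactly the binary model constructed above.

Since $w\ge1/K$, the same bound holds for a participant, with a larger constant. Finally, $\mathbb E\sum_j|u_j|^4\le C/m$, so the total error over $n$ participants is $O(n/m)=o(1)$. This proves claim 3. □

Theorems 2.1, 3.1 and 4.1 together show that the exponent $2/3$ is exact. For $m^{1/2}\ll n\ll m^{2/3}$, a biobank has a clear polygenic signal, yet it cannot tell a representative sample from a selected one in which cause and effect are exchanged. For $m^{2/3}\ll n\ll m$, a typical variant is still undetectable, but the variants together are enough to undo the selection.
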